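# Detecting planted communities of unknown number and size using averaged surprise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity tends to merge small communities, and surprise tends to split large ones. Traag, Aldecoa and Delvenne asked which method works both for many small and for a few large communities. We construct such a method by averaging over partitions, with weights given by surprise, and prove that it is asymptotically optimal. We consider planted partitions with one link probability inside communities and a smaller one between them, and measure success by the correlation with the planted partition. The method has no parameters, yet it matches the best estimator that is told the community sizes and both probabilities. For equal sizes, fixed average degree and fixed mixing, this holds uniformly from two communities down to communities of four nodes, provided that they are not cliques. For arbitrary sizes it holds on average over a vanishing window of the internal link probability. There we assume mild regularity, and that either the communities are large, or the density contrast is small, or links between communities are sparse and many nodes lie in communities of at least four. Some restriction of this kind is needed for any method. The method is not computationally efficient.

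## I. Introduction

Many networks contain groups of nodes that link more often to each other than to the rest [1]. We seldom know beforehand how many of these communities there are, or how large they should be. The usual response is to score partitions with a quality function, such as modularity [2] or surprise [3], and to let the optimum decide. However, a quality function brings a scale of its own. Modularity merges small communities [4], and tuning its resolution tends to split large ones instead [5].

Traag, Aldecoa and Delvenne [6] compared the two measures on graphs with $r$ planted communities of size $n_c$. They found that surprise does well when $r\to\infty$ with $n_c$ fixed, and modularity when $n_c\to\infty$ with $r$ fixed. Each does poorly in the other limit. They left open which method works in both.

The natural standard for such a method is Bayesian inference with the true parameters [7], which no estimator can beat. Rigorous results cover separate ranges of scales. In sparse graphs, optimal accuracy is attained for two communities [8, 9], and for a fixed number of communities when the signal is strong [10]. Abbe and Sandon [11] remove the need to know the parameters, for a fixed number of linear-size communities and large degree. For a growing number of communities of comparable size, the optimal error exponent is known when that number is given [12], and there are bounds on the recovery thresholds [13, 14]. Gösgens and Dreveton [15] allow arbitrary sizes and give a parameter-free rule with sufficient conditions for recovery. Their rule needs many triangles, and so does not reach a few large sparse communities. To our knowledge, no single method has been proved to attain optimal accuracy across these ranges.

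Here we give one. We turn surprise into a weight on partitions and use the weighted ensemble to predict each link from all the others. We then return the partition that best summarizes the predictions. Its expected correlation with the planted partition is asymptotically that of an oracle who knows the sizes and the link probabilities. In the sparse equal-size benchmark of Ref. [6], this holds in both limits and at all scales between them, as long as $n_c\ge4$ and the communities are not cliques (Corollary 3). Under the conditions of Sec. III, it also holds for unequal sizes and for dense graphs. When there are very many different sizes, or the communities are almost exactly cliques, we must average over a vanishing window of densities (Theorems 1 and 2).

The proof does not need to know the optimal accuracy, or where the detectability threshold lies. It rests on the fact that a list of community sizes takes little information to describe, compared to the information that any recoverable partition leaves in the graph.

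## II. Averaged surprise

A simple graph $G$ has $n$ nodes, $m$ links and $M=\binom n2$ pairs of nodes. We write $A_e=1$ if the pair $e$ is a link, and $A_e=0$ otherwise. We identify a partition $\mathcal V$ with the vector that has $\mathcal V_e=1$ if the two nodes of $e$ share a community, and $\mathcal V_e=0$ otherwise. Table I lists the other variables.

| Partition variables | |
|---|---|
| $m_{\rm int}$, $M_{\rm int}$ | Number of internal links and of internal pairs |
| $q=m_{\rm int}/m$, $\langle q\rangle=M_{\rm int}/M$ | Fraction of internal links and of internal pairs |
| $N(\mathcal V)$ | Number of partitions with the same community sizes |
| $d(\mathcal V)$ | Number of distinct community sizes |
| **Model variables** | |
| $\mathcal T$ | Planted partition |
| $K=M_{\rm int}(\mathcal T)$, $d=d(\mathcal T)$ | Planted pairs, distinct planted sizes |
| $n_{\max}$ | Largest planted size |
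| $n_+$ | Nodes in planted communities of size at least 2 |
| $a=p_{\rm in}$, $b=p_{\rm out}$, $\Delta=a-b$ | Link probabilities and their contrast |
| $\Lambda=K\Delta^2/a$ | Total signal |

TABLE I. Variables.

Throughout, $\ell=\log n$, and $\tilde O(\cdot)$ hides a fixed power of $\ell$. We call a sequence *fast* if it grows faster than every power of $\ell$.

### A. Planted partitions and correlation

A planted partition model consists of a list of community sizes that sum to $n$, and two probabilities $0\le b<a\le1$. The partition $\mathcal T$ is uniformly random among those with the given sizes. Given $\mathcal T$, pairs are linked independently, with probability $a$ if $\mathcal T_e=1$ and $b$ otherwise.

For a vector $v$ indexed by pairs, let $v^\circ$ be $v$ minus its mean entry. We measure success by the correlation coefficient

$$\rho(\mathcal V,\mathcal T)=\frac{\langle\mathcal V^\circ,\mathcal T^\circ\rangle}{\|\mathcal V^\circ\|\,\|\mathcal T^\circ\|},$$

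which remains meaningful for any numbers and sizes of communities [15, 16]. For a vector $y$ of scores on pairs, define the quality function

$$Z_y(\mathcal V)=\frac{\langle\mathcal V^\circ,y\rangle}{\|\mathcal V^\circ\|}.$$

We set $\rho$ and $Z_y$ to zero when $\mathcal V^\circ=0$. For $y=A$, this is proportional to $(q-\langle q\rangle)/\sqrt{\langle q\rangle(1-\langle q\rangle)}$, a standardized modularity like that of Ref. [17].

Let $x_e=\Pr(\mathcal T_e=1\mid G)$. The norm $\|\mathcal T^\circ\|^2=K(1-K/M)$ is fixed by the sizes, so that

$$\mathbb E[\rho(\mathcal V,\mathcal T)\mid G]=Z_x(\mathcal V)/\|\mathcal T^\circ\|.$$

The best estimator that knows the model therefore maximizes $Z_x$. We call it the *oracle*, and write $\rho^*$ for its expected correlation. The *regret* of a method that returns $\hat{\mathcal V}$ is

$$\mathcal R=\rho^*-\mathbb E\rho(\hat{\mathcal V},\mathcal T)=\mathbb E g,\qquad g=\frac{\max_{\mathcal V}Z_x(\mathcal V)-Z_x(\hat{\mathcal V})}{\|\mathcal T^\circ\|}.$$

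By the Cauchy–Schwarz and Jensen inequalities,

$$0\le g\le 2\|x^\circ\|/\|\mathcal T^\circ\|\le2. \tag{1}$$

Moreover, if $\hat{\mathcal V}$ maximizes $Z_y$, then for all $\alpha>0$ and all $\beta$,

$$g\le\frac{2\,\|y-\beta\mathbf 1-\alpha x\|}{\alpha\,\|\mathcal T^\circ\|}. \tag{2}$$

So we only need to learn $x$ up to an increasing affine map. This matters, because the graph need not determine the parameters.

### B. Ensemble formulation

We take surprise to be the single hypergeometric term

$$\mathcal S(\mathcal V)=-\log\frac{\binom{M_{\rm int}}{m_{\rm int}}\binom{M-M_{\rm int}}{m-m_{\rm int}}}{\binom Mm}.$$

This is the term from which Ref. [6] derives the approximation $mD(q\,\|\,\langle q\rangle)$, where $D$ is the Kullback–Leibler (KL) divergence. It measures how unlikely one given partition is, and ignores how many similar partitions could have been tried. We correct for their number and sum over all partitions:

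$$\Omega(G)=\binom Mm^{-1}\sum_{\mathcal V}\frac{e^{\mathcal S(\mathcal V)}}{N(\mathcal V)\,n^{2d(\mathcal V)}\,(M_{\rm int}+1)(M-M_{\rm int}+1)}. \tag{3}$$

Let $G+e$ and $G-e$ denote the graph with the link $e$ present and absent. The *predicted probability* of $e$ is

$$\hat\pi_e=\frac{\Omega(G+e)}{\Omega(G+e)+\Omega(G-e)}\in(0,1).$$

It does not depend on $A_e$.

### C. Algorithm

We convert the predictions into scores in one of two ways.

*Capping.* A few very large predictions could dominate $Z_{\hat\pi}$. Let $\hat\Lambda=\|(\sqrt{\hat\pi})^\circ\|^2$, with the root taken entrywise. Let $\tau\ge0$ be the smallest number with $\sum_e(\hat\pi_e-\tau)_+\le\hat\Lambda/\ell$. The capped scores are

$$y_e=\min(\hat\pi_e,\tau). \tag{4}$$

*Restoring the own link.* In very small communities, $A_e$ itself says much about $\mathcal T_e$. To use it we need $a$ and $b$, which can then be read from short cycles. Let $U$ be the first $\lfloor n/2\rfloor$ nodes. Keep the nodes outside $U$ that have at most $\ell^4$ neighbors in $U$, and let $G'$ be the graph on these $n'$ nodes. In $G'$, count the following sequences of distinct nodes:

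- $C_3$ counts triangles $v_1v_2v_3$.
- $C_3^+$ counts such triangles together with a further node $v_4$ linked to $v_1$.
- $C_4$ counts cycles $v_1v_2v_3v_4$.
- $C_4^+$ counts such cycles in which $v_1$ is also linked to $v_3$.

Set

$$\hat a=\frac{C_4^+}{C_4},\qquad\hat b=\frac{C_3^+-C_4}{n'C_3},\qquad\hat\xi_e=\frac{\hat\pi_e-\hat b}{\hat a-\hat b}.$$

The corrected scores follow Bayes' rule:

$$y_e=\Big[\frac{\hat a\,\hat\xi_e}{\hat\pi_e}\Big]\ \text{ if }A_e=1,\qquad y_e=\Big[\frac{(1-\hat a)\hat\xi_e}{1-\hat\pi_e}\Big]\ \text{ if }A_e=0, \tag{5}$$

where $[\cdot]$ is the nearest point of $[0,1]$. The whole method reads as follows.

> **function** AveragedSurprise($G$)
> 1. Compute $\hat\pi_e$ for every pair $e$.
> 2. If $C_4\ge n/\ell^2$, $C_3>0$ and $\hat a>\hat b$, define $y$ by Eq. (5). Otherwise define $y$ by Eq. (4).
> 3. Return a partition that maximizes $Z_y$, breaking ties by any fixed rule.

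The method is deterministic, and its only input is the graph.

## III. Comparison

### A. The oracle

We call a sequence of planted partition models *admissible* if $p_{\rm out}\le1/2$, $K\le 0.9M$, $K$ is fast, and at least one of the following holds:

- **(a)** $p_{\rm in}-p_{\rm out}\to0$;
- **(b)** $K/(n_+\log n)\to\infty$;
- **(c)** $p_{\rm out}\le(\log n)/n$, and at least $n/\log n$ nodes lie in communities of size at least four.

The first three requirements exclude very dense backgrounds, a community that covers almost the whole graph, and a negligible planted structure. Condition (b) says that a typical node outside the singletons lies, on average, in a community much larger than $\log n$. No lower bound on the signal is assumed.

**Theorem 1.** *Consider an admissible sequence. Let $\mathcal R(s)$ be the regret of averaged surprise when $p_{\rm in}$ is replaced by $p_{\rm out}+e^{-s}(p_{\rm in}-p_{\rm out})$. Then, with $\varepsilon=K^{-1/7}$,*

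$$\frac1\varepsilon\int_0^\varepsilon\mathcal R(s)\,ds\to0.$$

At each value of $s$, the method and the oracle see the same graph. The average can be dropped unless there are very many distinct sizes, or $p_{\rm in}$ is extremely close to one.

**Theorem 2.** *Consider an admissible sequence for which $(1-p_{\rm in})K/(n_{\max}d^2)$ is fast. Then the regret of averaged surprise tends to zero.*

Theorem 2 includes parameters that lie exactly at a phase transition. Both theorems are proved in Appendices A–D.

### B. Both limits

**Corollary 3.** *The regret of averaged surprise tends to zero in each of the following settings, uniformly in the number of communities $r$.*

1. *The average degree $k>0$ and the mixing parameter $\mu\in[0,1)$ are fixed. There are $r\ge2$ communities of equal size $n_c\ge4$, and*
$$p_{\rm in}=\frac{(1-\mu)k}{n_c-1},\qquad p_{\rm out}=\frac{\mu k}{n-n_c},\qquad p_{\rm out}<p_{\rm in}<1.$$
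2. *Each node joins one of $r$ communities independently and uniformly, with $2\le r\le n/2$. Moreover $p_{\rm out}\le(\log n)/n$ and $p_{\rm out}<p_{\rm in}\le1-\delta$ for a fixed $\delta>0$. The oracle is told the realized sizes.*

*Proof.* It suffices to treat an arbitrary sequence $r=r(n)$. In the first setting, (c) holds, $K\le M/2$, $d=1$ and $K/n_{\max}\ge3n/8$. Since $n_c$ is an integer, $p_{\rm in}$ is bounded away from one. So Theorem 2 applies.

In the second setting, with probability $1-o(1)$, all sizes lie within $\tilde O(\sqrt{n/r})$ of $n/r$, we have $K\le0.9M$, and a positive fraction of the nodes lie in communities of size at least four. Then $d\le\min(r,\tilde O(\sqrt{n/r}))=\tilde O(n^{1/3})$. By convexity $K\ge n^2/(4r)$, so $K/n_{\max}\ge n/\tilde O(1)$. We apply Theorem 2 conditionally on the sizes. ∎

The first setting answers the question of Ref. [6]. In both settings, whenever any method keeps its expected correlation away from zero, so does averaged surprise. Whenever any method has correlation tending to one, so does averaged surprise. For fixed $r$, the method therefore succeeds above the Kesten–Stigum bound [18], and also wherever recovery is possible below it [19].

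### C. Related methods

Several ingredients are not new. Guimerà and Sales-Pardo [20] predict links by averaging over block models. Priors that are uniform given the sizes, with integrated link probabilities, underlie Peixoto's approach [21] and its planted partition version [22]. Zhang and Moore [23] argue for a consensus of partitions in place of a single optimum. The view of community detection as a projection of pair scores appears in Ref. [24], and estimation from subgraph counts in Ref. [25].

That a mixture which codes well also predicts well is a classical principle [26], and Verdú [27] gives a differential form for Gaussian noise. Lemma 4 adapts this principle to one graph. Competing with an oracle who knows a list of sizes has a precedent in the coding and estimation of distributions on large alphabets [28, 29]. Our contribution is to obtain from these ideas the optimal correlation itself, for partitions of a single observed graph, uniformly over scales.

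## IV. Limitations

### A. Pairs and triangles

No method has vanishing regret in all planted partition models, so conditions (a)–(c) cannot simply be dropped. Let $j=\lfloor n^{1/4}\rfloor$ and $p_{\rm in}=1$. In model B we plant $j$ triples and set $p_{\rm out}=j/M$. In model A$_i$ we plant $j$ triples and $i$ pairs, and set $p_{\rm out}=0$. All other nodes are singletons.

With probability $1-o(1)$, model B produces $j$ triangles and $i=(1+o(1))j$ further links, all disjoint. Given this event and $i$, the graph has exactly the law of model A$_i$. In model A$_i$ the planted communities are the triangles and the links, and in model B they are only the triangles. In both models $\rho^*\to1$. But the correlation between the two answers tends to $\sqrt{3}/2$, so no partition has correlation near one with both. Every method thus has non-vanishing regret in B or in some A$_i$.

### B. Computation and scope

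The method sums and maximizes over all partitions. An efficient method with the same guarantee is unlikely, because part of the detectable region is believed to be computationally hard [7, 13]. Our theorems concern the correlation coefficient. They do not assert optimality for other scores, or that the number of communities returned equals $r$. They also assume that all communities have the same internal density.

## V. Conclusion

In admissible planted partition models, not knowing the number and sizes of the communities costs asymptotically nothing in correlation. This holds at each parameter value under the condition of Theorem 2, and on average over a vanishing window otherwise. The method that achieves it uses the same quantity that overfits when it is maximized. Once surprise is corrected for the number of partitions and averaged, it serves in both limits.

The benchmarks used in practice also have heterogeneous degrees, and densities that depend on the community size. Extending the result to them, with a score that gives each node equal weight, remains open.

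## Appendix A: Predicting links

Let $G_{-e}$ be the state of all pairs except $e$. Define

$$\xi_e=\Pr(\mathcal T_e=1\mid G_{-e}),\qquad\pi_e=\Pr(A_e=1\mid G_{-e})=b+\Delta\xi_e,$$

and the prediction error

$$\mathcal E=\sum_e\big(\sqrt{\hat\pi_e}-\sqrt{\pi_e}\big)^2.$$

Note that $\mathbb E\sum_e\xi_e=K$. We write $P_s$ and $\mathbb E_s$ for the model with the same sizes and the same $b$, but with $a$ replaced by $a_s=b+e^{-s}\Delta$.

We use the squared Hellinger distance $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products, and it satisfies $\mathrm{TV}^2\le h^2\le D\le\chi^2$, where TV is the total variation distance.

**Lemma 4.** *For every planted partition model with $n\ge8$ and every $0<\varepsilon\le1$,*

$$\int_0^\varepsilon\mathbb E_s\mathcal E\,ds\le7d\ell.$$

*Proof.* There are at most $\binom nj n^j\le n^{2j}/j!$ lists of sizes with $j$ distinct values. The weights $n^{-2d(\mathcal V)}$, taken once for each list, therefore have a sum $z<2$.

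Define a random graph as follows. Draw a list of sizes with probability proportional to its weight, and a uniform partition with these sizes. Then draw the internal and the external link probability independently and uniformly from $[0,1]$. Call the law of this graph $Q$. Since

$$\int_0^1p^i(1-p)^{j-i}\,dp=\frac1{(j+1)\binom ji},$$

Eq. (3) says that $Q=\Omega/z$. Hence $\hat\pi_e=Q(A_e=1\mid G_{-e})$.

The same integral is at least $p^i(1-p)^{j-i}/(j+1)$ for every $p\in[0,1]$. Keeping only the true list of sizes in Eq. (3), we find $P_0\le2n^{2d}(M+1)^2Q$. So $F(s)=D(P_s\,\|\,Q)$ satisfies

$$F(0)\le(2d+4)\ell\le6d\ell.$$

Now erase each pair independently with probability $1-e^{-t}$, and redraw each erased pair as a link with probability $b$. This turns $P_s$ into $P_{s+t}$. It turns $Q$ into a mixture $Q_t$ of the same form, with the two link probabilities uniform on a subinterval of length $e^{-t}$. Thus $Q_t\le e^{2t}Q$, and

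$$F(s+t)\le D(P_{s+t}\,\|\,Q_t)+2t.$$

By data processing, the divergence on the right is at most the divergence after erasing and before redrawing. To first order in $t$, at most one pair is erased, and each pair is erased with probability $t$. By the chain rule, erasing $e$ lowers the divergence by $\mathbb E_sD(\pi_e\,\|\,\hat\pi_e)$. The function $F$ is continuous for $s\ge0$ and smooth for $s>0$, so

$$F'(s)\le2-\sum_e\mathbb E_sD(\pi_e\,\|\,\hat\pi_e)\le2-\mathbb E_s\mathcal E.$$

Integrating, and using $F\ge0$, gives the bound $6d\ell+2\le7d\ell$. ∎

## Appendix B: Weak signals

**Lemma 5.** *If $b\le1/2$ and $K\ge1$, then $\mathbb E\|x^\circ\|^2\le5K\sqrt{n_{\max}\Delta^2/a}$.*

*Proof.* Fix a pair $e$. For each pair $e'$, fix a permutation $\varphi_{e'}$ of the nodes that maps $e'$ to $e$ and moves at most four nodes. Draw $\mathcal T$, draw $e'$ uniformly from its $K$ internal pairs, and put $\mathcal T'=\varphi_{e'}(\mathcal T)$. Every partition with the given sizes in which $e$ is internal arises once for each $e'$. So $\mathcal T'$ has the law of $\mathcal T$ conditioned on $\mathcal T_e=1$.

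The vectors $\mathcal T$ and $\mathcal T'$ differ on at most $8n_{\max}$ pairs. For one pair, the squared Hellinger distance between the probabilities $a$ and $b$ is at most $\Delta^2/a+\Delta^2/(1-b)\le3\Delta^2/a$. Conditioning on $\mathcal T_e=1$ therefore changes the law of $G$ by at most

$$\eta=5\sqrt{n_{\max}\Delta^2/a}$$

in total variation. With $u=K/M=\mathbb Ex_e$, it follows that

$$\mathbb Ex_e^2=\mathbb E[\mathcal T_ex_e]=u\,\mathbb E[x_e\mid\mathcal T_e=1]\le u(u+\eta).$$

Since $\sum_ex_e=K$, we have $x^\circ_e=x_e-u$. Summing over $e$ gives $\mathbb E\|x^\circ\|^2\le Mu\eta=K\eta$. ∎

## Appendix C: The own link

By Bayes' rule,

$$x_e=\frac{a\xi_e}{\pi_e}\ \text{ if }A_e=1,\qquad x_e=\frac{(1-a)\xi_e}{1-\pi_e}\ \text{ if }A_e=0. \tag{C1}$$

We first show that $x$ and $\xi$ are close under condition (a) or (b).

**Lemma 6.** $\mathbb E\|x-\xi\|^2\le\min(2\Delta K,\ n_+\ell/2)$.

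*Proof.* Equation (C1) gives $\mathbb E[\,|x_e-\xi_e|\mid G_{-e}]=2\Delta\xi_e(1-\xi_e)$. Summing over $e$ proves the first bound.

For the second, write $I$ for mutual information and $H$ for entropy, and order the pairs. By Pinsker's inequality and the independence of the links given $\mathcal T$,

$$2\,\mathbb E(x_e-\xi_e)^2\le I(\mathcal T;A_e\mid G_{-e})=H(A_e\mid G_{-e})-H(A_e\mid\mathcal T)\le I(\mathcal T;A_e\mid A_{<e}).$$

The last terms sum to $I(\mathcal T;G)\le\log N(\mathcal T)$. A partition with given sizes is determined by an ordered list of the $n_+$ nodes outside its singletons. Hence $N(\mathcal T)\le n^{n_+}$. ∎

Next we show that the estimates $\hat a$ and $\hat b$ are accurate whenever they are used.

**Lemma 7.** *There is an absolute constant $C$ such that, for any sequence of planted partition models, the following holds with probability $1-o(1)$. If $C_4\ge n/\ell^2$, then*

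$$a\ge\ell^{-C},\qquad b\le\ell^C/n,\qquad K\ge n\ell^{-C}, \tag{C2}$$

*and $\hat a,\hat b$ are defined and satisfy*

$$|\hat a-a|\le n^{-1/3},\qquad|\hat b-b|\le n^{-4/3}. \tag{C3}$$

*If in addition (c) holds, $\Delta$ is bounded away from zero and $K=O(n\ell)$, then $C_4\ge n/\ell^2$ with probability $1-o(1)$.*

*Proof.* With probability $1-o(1)$, every community of size $n_c\ge\ell^2$ has at least $n_c/4$ nodes in $U$, by the hypergeometric tail bound. Put $L=20\ell^4$. A node outside $U$ whose community has $an_c+bn>L$ then expects at least $2\ell^4$ neighbors in $U$. By the Chernoff bound, it is kept with probability at most $e^{-\ell^4/4}$. We may thus assume that $an_c+bn\le L$ for every kept node. We may also assume that some node is kept.

Condition on $\mathcal T$ and on all pairs that meet $U$. The links of $G'$ are still independent, with probabilities $a$ and $b$, and its expected degrees are at most $L$. Let $n_c'$ be the number of kept nodes in community $c$. Write $(u)_j=u(u-1)\cdots(u-j+1)$ and $S_j=\sum_c(n_c')_j$.

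A connected graph on $j$ nodes has at most $nL^{j-1}$ expected copies in $G'$, as we see by following a spanning tree. If a copy of one of our four graphs has a cycle that leaves a community, then it has an external link outside some spanning tree. The expected number of such copies is $O(nL^3b)=\tilde O(1)$. Up to errors $\tilde O(1)$, the conditional means are therefore

$$\mathbb EC_3=a^3S_3,\qquad\mathbb EC_4=a^4S_4,\qquad\mathbb EC_4^+=a^5S_4,$$

$$\mathbb EC_3^+=a^4S_4+a^3b\sum_c(n_c')_3\,(n'-n_c').$$

Two copies are dependent only if they share a link, and then their union is connected and has at most six nodes. Each variance is thus $O(nL^5)$. With probability $1-o(1)$, all four counts lie within $n^{0.6}$ of the displayed values.

Suppose now that $C_4\ge n/\ell^2$. Since $an_c'\le L$,

$$\frac n{2\ell^2}\le a^4S_4\le La^3S_3\le L^2a^2S_2\le L^3an'.$$

Together with $K\ge S_2/2$ and $bn\le L$, this proves (C2). It also shows that $n'$ and $a^3S_3$ are at least $n/\tilde O(1)$, and that $n_c'\le L/a=\tilde O(1)$. Consequently

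$$C_4^+-aC_4=O(n^{0.6}),\qquad C_3^+-C_4-n'bC_3=\tilde O(n^{0.6}).$$

Dividing by $C_4$ and by $n'C_3$, respectively, proves (C3).

For the last claim, at most $2K/(\ell^3-1)=O(n/\ell^2)$ nodes lie in communities larger than $\ell^3$. By (c), at least $n/(2\ell)$ nodes lie in communities with sizes between $4$ and $\ell^3$. These communities contain at least $n/(14\ell)$ disjoint internal quadruples. By Chebyshev's inequality, with probability $1-o(1)$ at least one in twenty of the quadruples avoids $U$. Their nodes have at most $\ell^3$ internal neighbors. With probability $1-o(1)$, all nodes have at most $\ell^2$ external neighbors, so these nodes are kept. Hence $a^4S_4$ is at least a constant times $n/\ell$, and $C_4\ge n/\ell^2$. ∎

**Lemma 8.** *Suppose that $\Lambda/\mathbb E\mathcal E$ is fast. Let $\mathcal B$ be the event that the algorithm uses Eq. (5). Then $\mathbf 1_{\mathcal B}\,\|y-x\|^2/K\to0$ in probability.*

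*Proof.* For those $n$ at which (C2) fails, $\Pr(\mathcal B)=o(1)$ by Lemma 7. So assume (C2), which gives $\Delta\ge1/\tilde O(1)$. By Lemma 7, we may also assume (C3) on $\mathcal B$.

We use an elementary inequality. If $0\le\alpha\le\beta$ and $\beta,\hat\beta>0$, then

$$\beta\,\Big|\frac\alpha\beta-\Big[\frac{\hat\alpha}{\hat\beta}\Big]\Big|\le|\alpha-\hat\alpha|+|\beta-\hat\beta|. \tag{C4}$$

To see this, let $w=[\hat\alpha/\hat\beta]$. If $\hat\alpha=w\hat\beta$, it is the triangle inequality. If $\hat\alpha<0$, the left side is $\alpha\le\alpha-\hat\alpha$. If $\hat\alpha>\hat\beta$, it is $\beta-\alpha\le(\beta-\hat\beta)+(\hat\alpha-\alpha)$.

Let $\delta_e$ be the supremum of $|y_e-x_e|$ when $(\hat a,\hat b)$ in Eq. (5) ranges over the deterministic box (C3). Throughout this box,

$$|\hat\xi_e-\xi_e|\le\frac2\Delta\Big(|\hat\pi_e-\pi_e|+n^{-4/3}+2\xi_en^{-1/3}\Big).$$

The quantities $\xi_e$, $\pi_e$ and $\hat\pi_e$ are functions of $G_{-e}$. Given $G_{-e}$, the two denominators in Eq. (C1) are the probabilities of the two values of $A_e$. Applying (C4) to each value gives

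$$\mathbb E[\delta_e\mid G_{-e}]\le\tilde O(1)\Big(|\hat\pi_e-\pi_e|+n^{-4/3}+\xi_en^{-1/3}\Big).$$

By (C2), $\mathbb E\sum_e\pi_e=\Delta K+bM=\tilde O(K)$. The Cauchy–Schwarz inequality then yields

$$\mathbb E\sum_e|\hat\pi_e-\pi_e|\le\mathbb E\mathcal E+2\sqrt{\tilde O(K)\,\mathbb E\mathcal E}.$$

Since $\Lambda\le K$, the ratio $K/\mathbb E\mathcal E$ is fast. Together with $K\ge n\ell^{-C}$, this shows that $\mathbb E\sum_e\delta_e=o(K)$. Finally $\delta_e\le1$, so $\|y-x\|^2\le\sum_e\delta_e$ on $\mathcal B$ whenever (C3) holds. ∎

## Appendix D: Proofs of the theorems

In an admissible sequence, $\|\mathcal T^\circ\|^2\ge K/10$. To show that a quantity tends to zero, it suffices to do so along some subsequence of every subsequence. We use this freely.

**Proposition 9.** *If a sequence is admissible and $\Lambda/\mathbb E\mathcal E$ is fast, then $\mathcal R\to0$.*

*Proof.* By Eq. (1), it suffices to prove that $g\to0$ in probability. On the event $\mathcal B$, this follows from Lemma 8 and Eq. (2).

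Passing to a subsequence, we may assume that (a) holds, or that (b) holds, or that $\Delta$ is bounded away from zero and $K=O(n\ell)$. In the last case (c) holds. Lemma 7 then gives $\Pr(\mathcal B)\to1$, and we are done. In the other two cases, Lemma 6 gives

$$\|x-\xi\|^2=o(K)\quad\text{in probability}. \tag{D1}$$

It remains to treat the capped scores of Eq. (4) under (D1).

We first bound $\hat\Lambda$ from above. The function $\xi\mapsto(\sqrt{b+\Delta\xi}-\sqrt b)^2$ is convex and vanishes at zero. It is therefore at most $\xi(\sqrt a-\sqrt b)^2\le\xi\Delta^2/a$ on $[0,1]$. Hence

$$\mathbb E\hat\Lambda\le\mathbb E\big\|\sqrt{\hat\pi}-\sqrt b\,\mathbf 1\big\|^2\le2\Lambda+2\,\mathbb E\mathcal E.$$

By Markov's inequality, with probability $1-o(1)$,

$$\hat\Lambda\le\Lambda\sqrt\ell,\qquad\mathcal E\le\Lambda/\ell^2. \tag{D2}$$

Fix $\delta>0$. If $\|x^\circ\|^2<\delta K$, then $g\le2\sqrt{10\delta}$ by Eq. (1). So suppose that $\|x^\circ\|^2\ge\delta K$.

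Since $\pi_e\le a$, we have $|\sqrt{\pi_e}-\sqrt{\pi_f}|\ge\Delta|\xi_e-\xi_f|/(2\sqrt a)$ for all pairs $e$ and $f$. Using $\|v^\circ\|^2=\sum_{e,f}(v_e-v_f)^2/(2M)$, we obtain

$$\sqrt{\hat\Lambda}\ge\frac{\Delta\|\xi^\circ\|}{2\sqrt a}-\sqrt{\mathcal E}.$$

By (D1) and (D2), it follows that $\hat\Lambda\ge\delta\Lambda/5$, apart from an event of probability $o(1)$.

If $\hat\pi_e>4a$, then $(\sqrt{\hat\pi_e}-\sqrt{\pi_e})^2\ge\hat\pi_e/4$. For large $n$, therefore,

$$\sum_e(\hat\pi_e-4a)_+\le4\mathcal E\le\hat\Lambda/\ell,$$

which means that $\tau\le4a$.

Put $y_e'=\min(\hat\pi_e,4a)$. Then $(y_e'-\pi_e)^2\le9a(\sqrt{\hat\pi_e}-\sqrt{\pi_e})^2$. Also $0\le y_e'-y_e\le\min\big(4a,(\hat\pi_e-\tau)_+\big)$. By the definition of $\tau$ and by (D2),

$$\|y-\pi\|^2\le18a\mathcal E+8a\hat\Lambda/\ell=o(a\Lambda)=o(\Delta^2K).$$

Since $\pi=b\mathbf 1+\Delta\xi$, Eq. (D1) gives $\|y-b\mathbf 1-\Delta x\|=o(\Delta\sqrt K)$. Equation (2) now shows that $g=o(1)$, apart from an event of probability $o(1)$. As $\delta$ was arbitrary, $g\to0$ in probability. ∎

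**Reduction to strong signals.** Suppose that $n_{\max}\Delta^2/a\to0$ along a subsequence. The ratio $\Delta^2/(b+\Delta)$ increases with $\Delta$. So Lemma 5 and Eq. (1) give $\mathcal R(s)\to0$ uniformly in $s\ge0$, and both theorems hold along this subsequence.

We may therefore assume that $n_{\max}\Delta^2/a\ge c>0$. Since $\binom{n_{\max}}2\le K$,

$$\Lambda\ge\frac{cK}{n_{\max}}\ge\frac c2\sqrt K. \tag{D3}$$

For $0\le s\le1$, replacing $a$ by $a_s$ preserves admissibility, and leaves a signal $\Lambda_s\ge e^{-2}\Lambda$.

**Proof of Theorem 1.** The $d$ distinct sizes are at least $1,2,\dots,d$. Hence $K\ge\binom{d+1}3$, and $d\le3K^{1/3}$. By Lemma 4, the average of $\mathbb E_s\mathcal E$ over $[0,\varepsilon]$ is at most $21\,\ell K^{10/21}$.

Call $s$ good if $\mathbb E_s\mathcal E\le K^{0.49}$. Since $K$ is fast and $10/21<0.49$, all but a vanishing fraction of $[0,\varepsilon]$ is good. For any sequence of good values $s_n$, Eq. (D3) shows that $\Lambda_{s_n}/\mathbb E_{s_n}\mathcal E$ is at least a constant times $K^{0.01}$, which is fast. Proposition 9 gives $\mathcal R(s_n)\to0$. So the regret tends to zero uniformly over the good values, and it is at most 2 elsewhere. ∎

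**Proof of Theorem 2.** Take $\varepsilon=\ell^{-1}\sqrt{(1-a)/\Lambda}$, which tends to zero. By Lemma 4, some $s\in[0,\varepsilon]$ has $\mathbb E_s\mathcal E\le7d\ell/\varepsilon$. For this $s$,

$$\frac{\Lambda_s}{\mathbb E_s\mathcal E}\ge\frac{\sqrt{(1-a)\Lambda}}{7e^2\,d\,\ell^2}.$$

The right side is fast, by Eq. (D3) and the hypothesis of the theorem. Proposition 9 gives $\mathcal R(s)\to0$.

Finally, we compare the joint laws of $(\mathcal T,G)$ at $0$ and at $s$. The law of $\mathcal T$ is the same in both. Given $\mathcal T$, only the $K$ internal pairs are affected, so

$$\mathrm{TV}^2\le K\,\frac{(a-a_s)^2}{a(1-a)}\le\frac{s^2\Lambda}{1-a}\le\frac1{\ell^2}.$$

Since $|\rho|\le1$, the expected correlation of every estimator changes by at most $2/\ell$ between the two models. The same is then true of its maximum $\rho^*$. Hence $\mathcal R(0)\le\mathcal R(s)+4/\ell\to0$. ∎
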